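# A sharp exponential lower bound on the spreading time of cooperation in collective risk games with local feedback and a high cost ceiling

Claude

*Autonomous unpublished manuscript*

## Abstract

When cooperation, risk, and cost coevolve in a well-mixed population, favorable initial conditions can avert the tragedy of the commons. We ask how far this conclusion extends when cooperators initially occupy only a bounded region. We let strategies diffuse while risk and cost respond locally, and we consider intermediate group thresholds with a cost floor below an explicit equal-area cost. If the cost ceiling exceeds that cost, then for all positive feedback coefficients cooperation needs a time at least exponential in $L$ to travel a distance $L$. This bound is attained. When the equilibrium with minimal cost and maximal risk is linearly stable, an explicit threshold on one ratio of the coefficients separates two outcomes. Above it, every bounded colony collapses. Below it, large colonies with favorable initial conditions convert the whole population, and the arrival time in dimension $d$ is $L^{(d-1)\gamma}e^{L/\kappa}$ up to constant factors. We give formulas for $\kappa$ and $\gamma$. For lower ceilings, the same law governs the spread of low-cost cooperation into high-cost cooperation in an explicit parameter range.

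## Author summary

Can one successful community rescue a society caught in the tragedy of the commons? In the spatial game studied here, the local cost of cooperation records the whole history of a place. The longer a place has defected, the longer it must cooperate before its cost falls. If cooperation cannot advance at the highest cost, each delay therefore lengthens the next one. We prove that distant places then wait exponentially long, however fast the feedback is. In one of the model's main regimes we also determine when rescue is possible and how long it takes.

## Introduction

The risk of a shared loss can sustain cooperation in threshold public goods games [1, 2]. In feedback-evolving games, the incentives themselves respond to behavior [3]. This idea has been applied to the risk [4] and to the cost of cooperation [5]. Wang *et al.* [6] coupled all three variables. They showed that the tragedy of the commons is stable, that cooperative equilibria can be stable alongside it, and that the initial state selects the outcome. They named structured populations as a direction for further work.

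A stronger conclusion would be that a favorable start in one bounded region suffices. For fixed payoffs, such questions are answered by the theory of bistable fronts [7–9]. An equal-area rule selects the winning state, which advances at constant speed, with a logarithmic lag due to curvature [10]. Travelling fronts also exist for a class of equations with integrable memory kernels [11]. Work on spatial feedback games has addressed pattern formation [12] and invasion on lattices [13], and evolution at a front is known to be able to arrest a cooperative invasion [14]. The closest structures to ours are the discontinuous stationary states of systems with an immobile component [15, 16].

However, the logistic feedback of [6] gives each location a memory that never fades. Here we show that a front then creeps through such stationary states, covering a distance proportional to $\log t$. For high cost ceilings we obtain an exponential lower bound on the spreading time for all feedback coefficients. We match it up to a constant factor on an explicit open set of parameters. We know of no earlier proof of this propagation law. Our proofs use barriers built from a perturbed front, a method due to Fife and McLeod [7], together with a second barrier for the time-averaged level of cooperation.

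## Materials and methods

Groups have size $N$, the collective threshold is $M$, and the endowment is $b>0$. The cost lies between a floor $\beta>0$ and a ceiling $\alpha>\beta$. Put

$$g(x)=b\binom{N-1}{M-1}x^{M-1}(1-x)^{N-M}.$$

At each location $y\in\mathbb R^d$, $d\ge1$, the fraction of cooperators $x$, the risk $r$, and the cost $c$ obey

$$
\begin{cases}
\partial_t x=\Delta x+x(1-x)\,[g(x)r-c],\\
\partial_t r=r(1-r)\,[\mu_1(1-x)-\mu_2x],\\
\partial_t c=(\alpha-c)(c-\beta)\,[\theta_1(1-x)-\theta_2x+\theta_3r-\theta_4(1-r)].
\end{cases}\tag{1}
$$

All $\mu_i$ and $\theta_i$ are positive. This is the system of [6] with diffusion of strategies added, the diffusion coefficient being absorbed into the unit of length. As in [6], let

$$x^*=\frac{\mu_1}{\mu_1+\mu_2},\qquad R_x=\frac{\theta_1+\theta_3}{\theta_1+\theta_2},$$

and let $x_{2b}$ and $x_{2t}$ be the larger roots of $g=\beta$ and $g=\alpha$, when they exist.

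An initial state is *localized* if it is Lipschitz, takes values in a compact set $\mathcal K\subset[0,1)\times(0,1)\times(\beta,\alpha)$, and has $x(\cdot,0)$ compactly supported. Standard parabolic theory gives a unique global solution, classical for $t>0$, with values in $[0,1]\times(0,1)\times(\beta,\alpha)$.

**The equal-area cost.** Define

$$f_c(x)=x(1-x)[g(x)-c],\qquad F_c(x)=\int_0^xf_c,\qquad Q(x)=\frac{x^2}2-\frac{x^3}3,\qquad \hat c=\max_{0<x\le1}\frac{F_0(x)}{Q(x)}.$$

Throughout, we assume

$$2\le M\le N-1,\qquad \beta<\hat c,\qquad \alpha\ne\hat c.\tag{H}$$

The function $g$ is unimodal and vanishes at $0$ and $1$, and $F_c=F_0-cQ$. Hence $F_c$ has a unique maximizer on $[0,1]$ for positive $c\ne\hat c$. It is the larger root of $g=c$ if $c<\hat c$, and it is $0$ if $c>\hat c$. In both cases $f_c=0$ and $f_c'<0$ there. We denote the maximizers for $\beta$ and $\alpha$ by

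$$x_H=x_{2b},\qquad x_L=\begin{cases}0,&\alpha>\hat c,\\ x_{2t},&\alpha<\hat c.\end{cases}$$

**The front profile.** Define $p$ by

$$(\alpha-\beta)\,Q(p)=F_\beta(x_H)-F_\alpha(x_L).\tag{2}$$

By maximality, the right side lies strictly between $(\alpha-\beta)Q(x_L)$ and $(\alpha-\beta)Q(x_H)$. Thus there is a unique solution $p\in(x_L,x_H)$.

Let $\Phi(0)=p$ and

$$\Phi'(\xi)=\begin{cases}-\sqrt{2[F_\beta(x_H)-F_\beta(\Phi)]},&\xi\le0,\\ -\sqrt{2[F_\alpha(x_L)-F_\alpha(\Phi)]},&\xi\ge0.\end{cases}$$

By Eq (2), $\Phi$ is $C^1$. It decreases strictly from $x_H$ to $x_L$ and approaches both limits exponentially. It solves $\Phi''+f_{c_*}(\Phi)=0$, where $c_*(\xi)=\beta$ for $\xi<0$ and $c_*(\xi)=\alpha$ for $\xi>0$.

**The constants.** For $\rho\in(x_L,x_H)$, define $\kappa=\kappa(\rho)$ by

$$\int_0^\infty\Phi(\kappa s)\,e^{-s}\,ds=\rho.\tag{3}$$

The integral decreases strictly from $x_H$ to $x_L$ as $\kappa$ runs through $\mathbb R$. So $\kappa$ is unique and has the sign of $p-\rho$.

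Let $\mathcal Lz=z''+f'_{c_*}(\Phi)z$, and let $\chi>0$ be the bounded $C^1$ solution of $\mathcal L\chi=\Phi'$ (Lemma 2 in S1 File). For $\kappa>0$, put

$$\gamma(\rho)=\frac{\int_0^\infty\chi(\kappa s)e^{-s}\,ds}{\kappa^2\int_0^\infty s\,|\Phi'(\kappa s)|\,e^{-s}\,ds}>0.\tag{4}$$

Finally, fix any level $a\in(x_L,x_H)$ and define

$$t_{\rm first}(y)=\inf\{t:x(y,t)\ge a\},\qquad t_{\rm last}(y)=\sup\{t:x(y,t)\le a\},$$

with $\inf\emptyset=\infty$. The constants $C$ in the theorems may depend on $a$, $d$, the parameters, and the initial state.

## Results

We begin with the lower bound. Complete proofs of both theorems are in the S1 File below.

**Theorem 1.** *Assume* (H). *Let $\rho\in(x_L,p)$ satisfy $\rho\le\min\{R_x,x^*\}$, and put $\kappa=\kappa(\rho)$ and $\gamma=\gamma(\rho)$. For every localized initial state and all large $|y|$,*

$$t_{\rm first}(y)\ \ge\ C^{-1}\,|y|^{(d-1)\gamma}\,e^{|y|/\kappa}.$$

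If $\alpha>\hat c$, then $x_L=0$ and a suitable $\rho$ always exists. No choice of the six feedback coefficients then lets a fixed positive level of cooperation spread faster than logarithmically. In contrast, with the cost frozen at $\beta$ and the risk at $1$, a large colony spreads at a positive speed [8].

We next consider the regime

$$R_x<x_{2b}<x^*,\tag{5}$$

in which $(x_{2b},1,\beta)$ is linearly stable in the well-mixed model [6]. Fix an interior state $S$ in its basin of attraction, and a compact set $\mathcal K\ni S$ as above. A *colony of radius $L_0$* is a localized initial state with values in $\mathcal K$ that equals $S$ on $|y|\le L_0$.

**Theorem 2.** *Assume* (H) *and* (5).

*(a) If $R_x<x_L$, which requires $\alpha<\hat c$, then every colony of sufficiently large radius satisfies $t_{\rm last}(y)\le C|y|$ for large $|y|$.*

*(b) If $x_L<R_x<p$, then every colony of sufficiently large radius converges locally uniformly to $(x_{2b},1,\beta)$. With $\kappa=\kappa(R_x)$ and $\gamma=\gamma(R_x)$, for large $|y|$,*

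$$C^{-1}|y|^{(d-1)\gamma}e^{|y|/\kappa}\ \le\ t_{\rm first}(y)\ \le\ t_{\rm last}(y)\ \le\ C\,|y|^{(d-1)\gamma}e^{|y|/\kappa}.$$

*(c) If $R_x>p$, then for every localized initial state $r\to1$ and $c\to\alpha$ uniformly in space, and $\limsup_{t\to\infty}\sup_yx\le x_L$. In particular, if $\alpha>\hat c$, the population converges uniformly to the tragedy $(0,1,\alpha)$.*

Part (b) shows that neither the exponential rate nor the power in Theorem 1 can be improved in general. The front has bounded width and lies at distance

$$\kappa\,[\log t-(d-1)\gamma\log\log t]+O(1).\tag{6}$$

Part (a) shows that the restriction $\rho>x_L$ reflects a real change of behavior.

Eq (3) has a simple interpretation. At maximal risk, the cost at a location switches when its time-averaged cooperation crosses $R_x$. Suppose the front lies at $\kappa\log t$. The location it reaches at time $t$ was a distance $\kappa s$ ahead of it at time $te^{-s}$. The left side of Eq (3) is therefore the time average at that location. In particular, multiplying all $\theta_i$, or both $\mu_i$, by a common factor changes neither $\kappa$ nor $\gamma$.

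Table 1 illustrates the three cases. Its second row is the tristable example in Fig 2i of [6], with no parameter changed.

**Table 1. Examples with $N=8$, $M=5$, $b=2$, $\beta=0.1$.** Here $\hat c\approx0.364$, $x_{2b}\approx0.863$, and $x^*\approx0.893$. Values are rounded and are not used in the proofs.

| Feedback coefficients from [6] | $R_x$ | $\alpha$ | $x_L$ | $p$ | Fate of a large low-cost colony |
|---|---|---|---|---|---|
| Fig 2f | 0.542 | 0.3 | 0.770 | 0.813 | spreads in linear time |
| Fig 2i | 0.800 | 0.3 | 0.770 | 0.813 | replaces high-cost cooperation in exponential time |
| Fig 2f | 0.542 | 0.4 | 0 | 0.703 | replaces the tragedy in exponential time |
| Fig 2i | 0.800 | 0.4 | 0 | 0.703 | collapses into the tragedy |

## Discussion

Wang *et al.* [6] concluded that the initial state decides whether the tragedy is averted. Our results show how far this carries over to a spatial population with a high cost ceiling. Under condition (5), a favorable start in a large bounded region suffices if $R_x<p$, and no localized start suffices if $R_x>p$. Even when rescue occurs, it takes exponentially long in the distance. Faster feedback does not change the exponent, because it raises the cost during defection by the same factor by which it lowers the cost during cooperation.

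The analysis has limitations. Theorem 1 covers $x^*<x_{2b}$, where the risk can fall behind the front, but we do not prove that it is sharp there. Theorem 2 leaves out the borderline cases $R_x=p$ and $R_x=x_L$. Finally, the proofs rely on risk and cost being local and on the exact logistic form of their feedback. They do not cover costs that spill over between locations or that forget the past.

## Supporting information

### S1 File. Proofs of Theorems 1 and 2

The positive constants $C$, $k$, and $\nu$ may change from line to line.

#### Preliminary estimates

Introduce

$$U(y,t)=\frac1t\int_0^tx(y,s)\,ds,\qquad v=\log\frac r{1-r},\qquad w=\log\frac{c-\beta}{\alpha-c}.$$

Put $\mu=\mu_1+\mu_2$, $A=(\alpha-\beta)(\theta_1+\theta_2)$, and $B=(\alpha-\beta)(\theta_3+\theta_4)$. Integrating Eq (1) gives

$$v=v_0+\mu t\,(x^*-U),\qquad w=w_0+At\,(R_x-U)-B\int_0^t(1-r)\,ds,\tag{7}$$

where the initial values $v_0,w_0$ are bounded. We will use $0\le g\le b$ and

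$$1-r\le e^{-v},\qquad \alpha-c\le(\alpha-\beta)e^{-w},\qquad c-\beta\le(\alpha-\beta)e^{w}.$$

**Lemma 1.** *Consider a localized initial state.*

*(i) As $|y|\to\infty$, $x\to0$ uniformly on bounded time intervals.*

*(ii) The upper limits of $\sup_yx$ and $\sup_yU$ as $t\to\infty$ are at most $x_H$. If $x_H<x^*$, then $1-r\le Ce^{-\nu t}$, with constants depending only on $\mathcal K$ and the parameters.*

*(iii) As the radius $L_0$ of a colony tends to infinity, its solution converges to the well-mixed solution starting at $S$. The convergence is uniform on bounded sets of $(y,t)$ and over all colonies of that radius.*

*Proof.* Part (i) follows from $x\le e^{bt}e^{t\Delta}x(\cdot,0)$.

For (ii), note that $\partial_tx-\Delta x\le f_\beta(x)$. Hence $x\le z(t)$, where $z'=f_\beta(z)$ and $z(0)<1$ is close to $1$. This $z$ tends to $x_H$. Eq (7) then gives the bound on $1-r$.

For (iii), the heat semigroup is bounded on bounded time intervals in the norm $\sup_ye^{-|y|}|\cdot|$. The reaction terms are Lipschitz on the state space, and the two initial states differ by $O(e^{-L_0})$ in this norm. Gronwall's inequality gives the claim. ∎

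**Lemma 2.** *The equations $\mathcal L\chi=\Phi'$ and $\mathcal L\psi=-1$ have unique bounded $C^1$ solutions, which are $C^2$ on each closed half-line. They satisfy $\chi>0$ and $\inf\psi>0$. At $\pm\infty$, $\psi$ converges exponentially, and $\chi,\chi',\chi'',\psi',\psi''$ decay exponentially.*

*Proof.* The function $\varphi=-\Phi'>0$ solves $\mathcal L\varphi=0$ on each half-line. At the origin,

$$\varphi'(0^+)-\varphi'(0^-)=-J,\qquad J=(\alpha-\beta)p(1-p)>0.$$

Therefore

$$\varphi_-(\xi)=\varphi(\xi)\Big(1+J\varphi(0)\int_0^{\max(\xi,0)}\varphi^{-2}\Big),\qquad \varphi_+(\xi)=\varphi(\xi)\Big(1+J\varphi(0)\int_{\min(\xi,0)}^0\varphi^{-2}\Big)$$

are positive $C^1$ solutions on $\mathbb R$, and $\varphi_-'\varphi_+-\varphi_-\varphi_+'=J\varphi(0)$.

Let $k_-=\sqrt{-f_\beta'(x_H)}$ and $k_+=\sqrt{-f_\alpha'(x_L)}$. On the half-line $\pm\xi\ge0$, we have $\varphi\asymp e^{-k_\pm|\xi|}$, hence $\varphi_-\asymp e^{k_\pm\xi}$ and $\varphi_+\asymp e^{-k_\pm\xi}$. So $\mathcal L$ has no bounded kernel. The Green function of $-\mathcal L$,

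$$\frac{\varphi_-(\min(\xi,\xi'))\,\varphi_+(\max(\xi,\xi'))}{J\varphi(0)},$$

is positive and at most $Ce^{-k|\xi-\xi'|}$. This gives existence, uniqueness, positivity, and exponential decay for exponentially decaying right sides.

For $\psi$, apply the last fact after subtracting a smooth function equal to $k_\pm^{-2}$ near $\pm\infty$. Thus $\psi(\pm\infty)=k_\pm^{-2}>0$. The second derivatives decay by the equations, and the first derivatives by interpolation. ∎

#### Construction of the barriers

Fix $\rho\in(x_L,x_H)$ with $\rho\neq p$, and let $\kappa=\kappa(\rho)$. Define

$$(\mathcal Az)(\xi)=\int_0^\infty z(\xi+\kappa s)e^{-s}ds,\qquad\text{so that}\qquad \mathcal Az-\kappa(\mathcal Az)'=z.\tag{8}$$

The operator $\mathcal A$ preserves positivity and limits at $\pm\infty$. Put

$$\Psi=\mathcal A\Phi,\qquad \Theta=-\mathcal A\Psi',\qquad \lambda=\frac{\mathcal A\chi(0)}{\Theta(0)},\qquad K=\frac{\mathcal A\psi(0)+2}{\Theta(0)}.$$

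Then $\Psi(0)=\rho$, $\Psi'<0$, $\Theta>0$, and $\Theta(\pm\infty)=0$. Since $\Theta(0)=\int_0^\infty s|\Phi'(\kappa s)|e^{-s}ds$, we have $\lambda=\kappa^2\gamma$ when $\kappa>0$.

Choose a sign $\epsilon=\pm1$, a large number $\sigma_0$, and numbers $T\ge e^{\sigma_0}$ and $L\ge\sigma_0^2$. For $t\ge T$, set

$$\sigma=\sigma_0+\log(t/T),\qquad \delta=\sigma^{-3/2}.$$

Since $\sigma\le\log t$ and $\sigma_0$ is large,

$$\delta\ge(\log t)^{-3/2},\qquad t\delta\ge\sqrt t.\tag{9}$$

The position $\ell$ of the barrier solves

$$\frac{d\ell}{d\sigma}=\kappa-\lambda h+\epsilon K\delta,\qquad \ell(\sigma_0)=L.\tag{10}$$

We write $\xi=n(y)-\ell$ and use one of two geometries.

- *Radial, when $\kappa>0$.* Here $h=(d-1)/\ell$. The function $n$ is smooth, equals $|y|$ for $|y|\ge1$, and lies in $[0,1]$ otherwise.
- *Planar, when $\kappa<0$.* Here $h=0$ and $n(y)=y\cdot e$ for a unit vector $e$.

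In the radial case, $\kappa/2\le d\ell/d\sigma\le2\kappa$ for large $\sigma_0$. Hence $1/\ell=O(\sigma^{-1})$ and $dh/d\sigma=O(\sigma^{-2})$, uniformly in $\sigma_0,T,L$.

For fixed $\sigma_0,T,L$, integrating Eq (10) in the radial case gives $\ell=\kappa\sigma+O(\log\sigma)$. Thus $h=(d-1)/(\kappa\sigma)+O(\sigma^{-2}\log\sigma)$. A second integration shows that $\ell$ has the form (6), for either sign $\epsilon$. In the planar case, $\ell\to-\infty$.

The barriers for $x$ and $U$ are the following functions, evaluated at $\xi$:

$$X=\Phi-h\chi+\epsilon\delta\psi,\qquad V=\Psi-h(\mathcal A\chi-\lambda\Theta)+\epsilon\delta(\mathcal A\psi+1-K\Theta).$$

**Lemma 3.** *If $\sigma_0$ is large enough, the following hold for all $T\ge e^{\sigma_0}$, $L\ge\sigma_0^2$, and $t\ge T$.*

*(i) $\epsilon\,[\partial_tX-\Delta X-f_{c_*}(X)]\ge\delta/2$. At $\xi=0$ this holds for the limit from either side.*

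*(ii) $\epsilon\,[\partial_t(tV)-X]\ge0$.*

*(iii) $\epsilon\,(\rho-V)\ge\delta$ wherever $\epsilon\xi\ge0$.*

*(iv) There are $m,\Xi>0$, independent of $T$ and $L$, such that both $Z=X$ and $Z=V$ satisfy the following at $t=T$. If $\epsilon=1$, then $Z\ge x_L+m$ everywhere and $Z\ge x_H+m$ for $\xi\le-\Xi$. If $\epsilon=-1$, then $Z\le x_H-m$ everywhere and $Z\le x_L-m$ for $\xi\ge\Xi$.*

*Proof.* Primes denote derivatives in $\xi$. All $O$-terms in this proof are uniform in $y,\sigma_0,T,L$. Note that $\sigma^{-2}\le\sigma_0^{-1/2}\delta$.

(i) We have $\partial_tX=O(1/t)=O(e^{-\sigma})$. We claim that

$$\Delta X=X''+hX'+O(\sigma^{-2}).$$

This is exact in the planar case. In the radial case, use $|X'|+|X''|\le Ce^{-k|\xi|}$. Where $n<\ell/2$, both $\Delta X$ and $X''+hX'$ are $O(e^{-k\ell/2})$. Where $n\ge\ell/2$, we have $|\nabla n|=1$ and $\Delta n=h+O(|\xi|/\ell^2)$. This proves the claim.

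Taylor expansion of the polynomial $f_{c_*}$ about $\Phi$ now gives

$$\Delta X+f_{c_*}(X)=h(\Phi'-\mathcal L\chi)+\epsilon\delta\,\mathcal L\psi+O(\sigma^{-2})=-\epsilon\delta+O(\sigma^{-2}),$$

and (i) follows.

(ii) By Eq (10),

$$\partial_t(tV)=V-\kappa V'+(\lambda h-\epsilon K\delta)V'+O(\sigma^{-2}).$$

By Eq (8),

$$V-\kappa V'=X+\epsilon\delta-(\lambda h-\epsilon K\delta)\Psi'.$$

Since $V'-\Psi'=O(\sigma^{-1})$, we get $\partial_t(tV)=X+\epsilon\delta+O(\sigma^{-2})$.

(iii) The choices of $\lambda$ and $K$ give $V=\rho-\epsilon\delta$ at $\xi=0$. Moreover, $V-\Psi=O(\sigma^{-1})$ in $C^1$. So $V$ is decreasing on $[-1,1]$, which proves the claim there. For $\epsilon\xi\ge1$, the quantity $\epsilon(\rho-\Psi)$ exceeds a fixed positive constant.

(iv) At $t=T$ we have $h=O(\sigma_0^{-2})$. Hence $Z=Z_0+\epsilon\delta Z_1+O(\sigma_0^{-2})$, where $Z_0$ decreases strictly from $x_H$ to $x_L$, and $Z_1$ is bounded with positive limits at $\pm\infty$. Outside a fixed compact interval, $\epsilon(Z-Z_0)$ is at least a fixed positive multiple of $\delta$. On that interval, $Z$ stays in a compact subset of $(x_L,x_H)$. Take $m$ to be a small multiple of $\sigma_0^{-3/2}$, and then take $\Xi$ large. ∎

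From now on $\sigma_0$, $m$, and $\Xi$ are fixed.

**Contact inequality.** Suppose that $\epsilon(X-x)$ is positive at time $T$ and first vanishes at an interior point $(\bar y,\bar t)$ of the region considered. There its time derivative is nonpositive and its Laplacian is nonnegative. Lemma 3(i) gives

$$\epsilon\,x(1-x)\,[\,c_*-c-g(x)(1-r)\,]\ \ge\ \delta/2\qquad\text{at }(\bar y,\bar t).\tag{11}$$

If $\xi=0$ at this point, Eq (11) holds with both values of $c_*$. Indeed, $X$ is $C^1$, so the gradient of $X-x$ vanishes. Each one-sided Hessian of $\epsilon(X-x)$ is then nonnegative on an open half-space of directions, and hence on all directions.

#### Proof of Theorem 1 and Theorem 2(c)

Take $\epsilon=1$. For Theorem 1, use the given $\rho$ and the radial barrier. For Theorem 2(c), use $\rho=R_x$ and a planar barrier. We show that, for suitable $T$ and $L$,

$$x<X\quad\text{and}\quad U\le V\qquad\text{for all } y \text{ and all } t\ge T.\tag{12}$$

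*Initial ordering.* By Lemma 1(ii), choose $T$ so large that $x,U<x_H+m$ at time $T$. A further requirement on $T$, independent of $L$, appears below. By Lemma 1(i), then choose $L$ so large that

$$x(y,s)<\min\{m,x^*/2\}\qquad\text{for }s\le T,\ n(y)\ge L-\Xi.\tag{13}$$

By Lemma 3(iv), Eq (12) holds at $t=T$.

*No contact.* On bounded time intervals, $X$ is bounded below by a positive constant for large $|y|$, whereas $x\to0$. So if $x<X$ ever fails, there is a first contact point $(\bar y,\bar t)$. For $T\le t\le\bar t$,

$$\partial_t(tU)=x\le X\le\partial_t(tV),$$

and therefore $U\le V$.

If $\xi\le0$ at the contact point, Eq (11) with $c_*=\beta$ is impossible, since $c\ge\beta$. So $\xi>0$ there. We claim that

$$\int_0^{\bar t}(1-r(\bar y,s))\,ds\le C,\tag{14}$$

with $C$ independent of $T$ and $L$. In Theorem 2(c), this follows from Lemma 1(ii).

In Theorem 1, $\ell$ is increasing, so $\bar y$ has $\xi>0$ throughout $[T,\bar t]$. Lemma 3(iii) gives $U\le\rho-\delta\le x^*-\delta$ at $\bar y$ during this interval. By Eqs (7) and (9), $v(\bar y,s)\ge v_0+\mu\sqrt s$ there. For $s\le T$, Eq (13) gives $v(\bar y,s)\ge v_0+\mu x^*s/2$. Integrating $1-r\le e^{-v}$ proves Eq (14).

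At the contact point we also have $U\le\rho-\delta\le R_x-\delta$. Eqs (7), (9), and (14) yield $w\ge A\sqrt{\bar t}-C$. Thus

$$\alpha-c\le Ce^{-A\sqrt{\bar t}}<\delta/2$$

if $T$ was chosen large enough. This contradicts Eq (11) with $c_*=\alpha$. So $x<X$ for all $t\geq T$, and integration gives $U\le V$. This proves Eq (12).

*Conclusion for Theorem 1.* We have $x\le\Phi(\xi)+\delta\sup\psi$. Since $a>x_L$, the inequality $x(y,t)\ge a$ forces $|y|\le\ell+C$ for large $t$. By Lemma 1(i), $t_{\rm first}(y)\to\infty$ as $|y|\to\infty$. If $t=t_{\rm first}(y)$ is finite, Eq (6) therefore gives

$$\log t\ \ge\ |y|/\kappa+(d-1)\gamma\log\log t-C.$$

In particular $\log\log t\ge\log|y|-C$. Substituting this back proves the theorem.

*Conclusion for Theorem 2(c).* Apply Eq (12) with both $e$ and $-e$, using the same $T$ and $L$. Every $y$ has $\xi\ge-\ell$ for one of the two choices, and $\ell\to-\infty$. Hence

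$$\sup_yx\le\Phi(-\ell)+\delta\sup\psi\to x_L.$$

Also $U\le R_x-\delta$ everywhere once $\ell<0$. By Eq (7) and Lemma 1(ii), $c\to\alpha$ and $r\to1$ uniformly. ∎

#### Proof of Theorem 2(a) and (b)

We use the following result of Aronson and Weinberger [8]. Let $f\in C^1[0,u_*]$ vanish at $0<u_1<u_*$, be negative on $(0,u_1)$, and be positive on $(u_1,u_*)$. Suppose that $f'(0)<0$, $f'(u_*)<0$, and $\int_0^{u_*}f>0$. Consider the solution of $\partial_tu=\Delta u+f(u)$ that starts from $u_*$ on a sufficiently large ball and from $0$ elsewhere. For some $\omega>0$, it tends to $u_*$ uniformly on $|y|\le\omega t$.

**Lemma 4.** *Assume* (5). *There are $C,\nu,\omega>0$ such that all colonies of sufficiently large radius satisfy, for $|y|\le\omega t$,*

$$x\ge x_L-Ce^{-\nu t},\qquad U\ge x_L\Big(1-\frac{|y|}{\omega t}\Big)-\frac Ct.$$

*The constants do not depend on the colony or its radius.*

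*Proof.* The second bound follows by integrating the first from time $|y|/\omega$. The first is trivial if $x_L=0$, so let $\alpha<\hat c$.

Choose $\eta,k>0$ such that $f_\alpha(u)\ge k(x_L-u)$ on $[x_L-\eta,x_L]$. Choose $\alpha'\in(\alpha,\hat c)$ such that the larger root $u_*$ of $g=\alpha'$ exceeds $x_L-\eta$. Fix $t_0$ so large that $b(1-r)\le\alpha'-\alpha$ for $t\ge t_0$, and that the well-mixed solution from $S$ has $x>u_*$ at time $t_0$.

Then $\partial_tx-\Delta x\ge f_{\alpha'}(x)$ for $t\ge t_0$. By Lemma 1(iii), a large colony has $x(\cdot,t_0)\ge u_*$ on the ball required by the quoted result. By comparison, there are $\omega$ and $t_1$, independent of the colony, such that

$$x>x_L-\eta\qquad\text{in the cone } t\ge t_1,\ n(y)\le2\omega t.$$

Here $n$ is the radial function defined above.

Put $E=C_1e^{-\nu t}+2e^{\nu(n(y)-2\omega t)}$. For small $\nu$ and large $C_1$, we have $E>1$ on the base and the side of the cone, and

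$$\partial_tE-\Delta E+kE>b(1-r).$$

At a first point of the cone where $x_L-x=E$, we would have $x\in[x_L-\eta,x_L]$ and

$$\partial_tE-\Delta E\le(\partial_t-\Delta)(x_L-x)\le-f_\alpha(x)+b(1-r)\le-kE+b(1-r).$$

This is a contradiction. So $x>x_L-E$ in the cone, and $E$ decays exponentially in $t$ on $|y|\le\omega t$. ∎

*Proof of (a).* Since $R_x<x_L$, Lemma 4 gives $\omega'\in(0,\omega/2)$ such that $U-R_x$ is bounded below by a positive constant on $|y|\le2\omega't$ for large $t$. By Eq (7), $c\to\beta$ uniformly there.

Take any $t_j\to\infty$ and $|y_j|\le\omega't_j$. By parabolic estimates, a subsequence of $x(y_j+\cdot,t_j+\cdot)$ converges locally uniformly to a solution $u\ge x_L$ of $\partial_tu=\Delta u+f_\beta(u)$ on $\mathbb R^d\times\mathbb R$. We have $f_\beta>0$ on $[x_L,x_H)$. Comparison with spatially constant solutions started arbitrarily early gives $u\ge x_H$. Hence $x>a$ on $|y|\le\omega't$ for all large $t$, which proves (a). ∎

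*Proof of (b).* The lower bound is Theorem 1 with $\rho=R_x$. For the upper bound, use the radial barrier with $\rho=R_x$, $\epsilon=-1$, and $L=\sigma_0^2$. We compare on the region

$$\Omega=\{t\ge T,\ |y|\le\sqrt t\}.$$

All requirements on $T$ below are independent of the radius of the colony, which is chosen last. For large $T$, Lemma 4 gives

$$\min\{x,U\}\ge x_L-C/\sqrt t\qquad\text{in }\Omega.\tag{15}$$

*Lateral boundary.* On $|y|=\sqrt t$ we have $\xi\ge\sqrt t/2$ for large $T$, because $\ell\le L+2\kappa\log t$. Since $\kappa>0$, the operator $\mathcal A$ preserves exponential convergence at $+\infty$. Thus

$$\max\{X,V\}\le x_L-\delta\inf\psi+Ce^{-k\sqrt t}$$

there. By Eqs (9) and (15), $x>X$ and $U>V$ on this boundary when $T$ is large.

*Initial ordering.* At time $T$ and for $\xi\ge\Xi$, Eq (15) and Lemma 3(iv) give $x>X$ and $U>V$ when $T$ is large. Take $T$ also so large that the well-mixed solution from $S$ has $x,U>x_H-m$ at time $T$. By Lemma 1(iii), every sufficiently large colony satisfies these two inequalities on $n(y)\le L+\Xi$. Lemma 3(iv) then gives $x>X$ and $U>V$ there too.

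*No contact.* Suppose that $x=X$ for the first time at an interior point $(\bar y,\bar t)$ of $\Omega$. Until then,

$$\partial_t(tU)=x\ge X\ge\partial_t(tV).$$

Integrating at $\bar y$ from time $\max\{T,|\bar y|^2\}$ gives $U\ge V$ at the contact point. By Eq (11) and Lemma 1(ii),

$$\delta/2\le\max\{c-c_*,0\}+Ce^{-\nu\bar t}.$$

If $\xi\ge0$, take $c_*=\alpha$, and the first term vanishes. If $\xi<0$, then $c_*=\beta$, and Lemma 3(iii) gives $U\ge R_x+\delta$. By Eqs (7) and (9), the first term is then at most $Ce^{-A\sqrt{\bar t}}$. Both cases contradict Eq (9) for large $T$.

*Conclusion.* We have shown that $x>X=\Phi(\xi)+O(1/\sigma)$ throughout $\Omega$. Together with Lemma 1(ii), this gives $x\to x_H$ locally uniformly and $r\to1$. Since $x_H>R_x$, Eq (7) gives $c\to\beta$ locally uniformly.

Finally, $a<x_H$, so for large $t$ the inequality $x(y,t)\le a$ forces $|y|\ge\ell-C$. By Eq (6),

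$$\log t\le|y|/\kappa+(d-1)\gamma\log\log t+C.$$

For large $|y|$ this implies $\log\log t\le\log|y|+C$. Substituting back gives $t_{\rm last}(y)\le C|y|^{(d-1)\gamma}e^{|y|/\kappa}$. ∎
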